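# Weighted Envy-Freeness and Pareto Optimality for Tiered Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty, Igarashi, Suksompong, and Zick proved that, for additive valuations and arbitrary entitlements, some allocation of indivisible goods is both Pareto optimal and weighted envy-free up to one item (WEF1). We extend this existence theorem to *tiered* valuations. This class contains the additive, $k$-demand, and matroid-rank valuations, as well as ordered weighted sums with nonincreasing coefficients. As WEF1 itself can be unattainable in this class, we use a lottery-based extension, LWEF1, which is equivalent to WEF1 for additive valuations and implies envy-freeness up to one item (EF1) for equal weights. We show that a complete, LWEF1, and fractionally Pareto optimal allocation exists for any number of agents with tiered valuations and arbitrary weights. For a constant number of agents and integer inputs, a randomized algorithm finds one in expected pseudo-polynomial time. For additive valuations, we also determine exactly which prescribed bundle sizes always allow an allocation that is WEF1 and Pareto optimal among allocations of those sizes.

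## 1 Introduction

A basic question in fair division is whether indivisible goods can be shared fairly without sacrificing efficiency. When the recipients have equal claims and additive valuations, the answer is positive: some allocation is both *Pareto optimal* (PO) and *envy-free up to one item* (EF1) [6]. Chakraborty et al. [7] obtained the same conclusion for unequal claims, with EF1 replaced by its weighted version, WEF1.

Additivity, however, rules out diminishing returns. Consider three laboratories that have paid different shares of the cost of a telescope and must divide its observation nights. Each laboratory spends its best night on its most important project, its second-best night on the next project, and so on. It may also have staff for only a limited number of nights, and some nights may make others redundant. In each case, the worth of a night depends on what else the laboratory receives.

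Two obstacles stand in the way of extending the theorem of Chakraborty et al. to such preferences. First, as these authors observed, a complete WEF1 allocation may fail to exist as soon as one agent has unit demand. Second, for general submodular valuations, EF1 and PO are incompatible even with equal weights [15]. An extension therefore needs both a suitable fairness notion and a suitable class of valuations. In this article, we provide one of each.

### 1.1 Our Contributions

In Section 2, we define *tiered* valuations, which capture all three effects in the telescope example. We also define *lottery weighted envy-freeness up to one item* (LWEF1). It requires that, once a good is removed from another agent's bundle, an agent cannot gain by exchanging a probability share of her own bundle for a share of the other bundle, at the rate given by the weights.

In Section 3, we prove our main result: for tiered valuations and arbitrary positive weights, a complete allocation that is LWEF1 and fractionally Pareto optimal (fPO) always exists. Different agents may have different kinds of tiered valuations. In this allocation:

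- every agent with an additive valuation is WEF1 towards everyone, so the existence theorem of [7] is a special case;
- every agent is WEF1 towards each agent of at least her weight, and EF1 towards each agent of smaller weight;
- the marginal version of WEF1 due to Montanari et al. [17] holds.

For equal weights we obtain exact EF1 together with fPO. To our knowledge, this is new already for ordered weighted sums, and for instances that mix additive and matroid-rank agents.

Our proof uses a fixed-point theorem, and we do not extend the pseudo-polynomial running time of [7] to an unbounded number of agents. In Section 4, we give a randomized pseudo-polynomial algorithm for a constant number of agents and integer inputs. In Section 5, we apply the main theorem to additive agents with arbitrary weights and capacities. When the capacities sum to the number of goods, we characterize the cases in which WEF1 and constrained Pareto optimality can be guaranteed. Section 6 shows that the two structural conditions in the definition of tiered valuations cannot be dropped.

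### 1.2 Related Work

The algorithm of [7] builds on the market approach of Barman et al. [1], from which we take the idea of certifying fairness through prices. Mahara [16] proved that WEF1 and fPO are compatible for chores. For mixtures of goods and chores, Barman and Verma [3] and Lin et al. [14] combined fPO with variants of WEF1. All of these results concern additive valuations.

The closest work on non-additive valuations with weights is that of Montanari et al. [17]. For submodular valuations, they obtained marginal WEF1 without an efficiency guarantee, and PO together with a weaker notion that does not reduce to WEF1 in the additive case. They also obtained PO with a transfer-based notion when all valuations are matroid-rank functions. For such valuations and equal weights, EF1 and PO were already known to be compatible [4].

The closest work on capacities is that of Cookson, Shah, and Verma [9]; see also the account in [8]. They showed that additive agents with equal weights admit a balanced EF1 allocation that is fPO among balanced allocations. Envy under unequal capacities was studied by Dror et al. [10].

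Our proof draws on two existing techniques. One is a fixed-point argument over efficient allocations, which goes back to Varian [19] and was developed for indivisible items, using welfare multipliers, in [2, 3, 9, 13, 16]. Comparing bundle prices across different welfare maximizers is also a theme of [3, 9, 16]. The other is rounding that preserves how much an agent receives from each prefix of her ranking, due to Budish et al. [5]. We define the sets in the fixed-point argument by requiring an agent to be content in *every* such rounding. This lets us handle non-additive valuations without any nondegeneracy assumption.

## 2 Preliminaries

There is a set $N=[n]$ of agents and a set $O$ of $m\ge1$ goods. Agent $i$ has a weight $w_i>0$ and a monotone valuation $v_i:2^O\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. An *allocation* $A=(A_1,\dots,A_n)$ consists of disjoint bundles, and is *complete* if they cover $O$. For $y\in\mathbb R^O$ we write $y(S)=\sum_{o\in S}y_o$, and $\mathbf 1_S$ denotes the indicator vector of $S$.

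An allocation $A$ is *fPO* if no lottery over allocations gives every agent $i$ expected value at least $v_i(A_i)$ and gives some agent strictly more. For additive valuations this is the usual definition. Allowing only deterministic lotteries gives the weaker notion PO.

Agent $i$ is *WEF1 towards* $j$ if $A_j=\emptyset$ or $v_i(A_i)/w_i\ge v_i(A_j\setminus\{o\})/w_j$ for some $o\in A_j$. Omitting the weights gives EF1. An allocation is WEF1 (or EF1) if the condition holds for all pairs.

**Definition 2.1.** A valuation $v$ is *tiered* if
$$v(S)=\sum_{h=1}^H f_h\Big(\sum_{T\in\mathcal T}\min\{r_T(S\cap T),\,c_{T,h}\}\Big),\tag{1}$$
where $\mathcal T$ is a partition of $O$ into *types*, $r_T$ is the rank function of a matroid on $T$, each $c_{T,h}$ is a nonnegative integer, each $f_h:\mathbb Z_{\ge0}\to\mathbb R$ is nondecreasing with $f_h(0)=0$, and

- (T1) each $f_h$ is concave;
- (T2) $c_{T,1}\le\dots\le c_{T,H}$ for each type $T$.

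All of these data may differ between agents.

The following example explains the definition. A bundle $S$ contains $r_T(S\cap T)$ useful goods of type $T$, and the $s$-th of them has quality $q_T(s)\ge0$, which is nonincreasing in $s$. The agent sorts the qualities of all her useful goods as $q_{(1)}\ge q_{(2)}\ge\cdots$ and obtains
$$v(S)=\sum_s\alpha_s\,q_{(s)},\qquad\text{where }\alpha_1\ge\alpha_2\ge\dots\ge0 .$$
To write this in the form (1), let $\theta_1>\dots>\theta_H$ be the positive quality levels and put $\theta_{H+1}=0$. Let $c_{T,h}$ be the number of $s\le|T|$ with $q_T(s)\ge\theta_h$, and let $f_h(k)=(\theta_h-\theta_{h+1})(\alpha_1+\dots+\alpha_k)$.

Singleton types give the *ordered weighted sums* [20] with nonincreasing coefficients. Among these are the additive valuations (all $\alpha_s=1$) and the *$k$-demand* valuations, which add up the $k$ best goods. A single type with all qualities and coefficients equal to $1$ gives an arbitrary matroid-rank valuation.

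We now turn to fairness. One unit of entitlement earns agent $i$ a $1/w_i$ share of $A_i$. We ask whether she would like to exchange what $t$ of her units earn for what $t$ units of another agent earn.

**Definition 2.2.** Fix an allocation $A$, agents $i\ne j$, and $S\subseteq A_j$. A *trade of $i$ for $S$* is a random bundle $B\subseteq A_i\cup S$ such that, for some $t\in[0,w_i]$,
$$\Pr[o\in B]\le 1-\frac t{w_i}\quad(o\in A_i),\qquad \Pr[o\in B]\le\frac t{w_j}\quad(o\in S).$$
Agent $i$ is *content* if, for every $j\neq i$ with $A_j\ne\emptyset$, there is a good $o\in A_j$ such that $\mathbb E[v_i(B)]\le v_i(A_i)$ for every trade $B$ of $i$ for $A_j\setminus\{o\}$. The allocation is *LWEF1* if all agents are content.

Lotteries serve only as hypothetical objections; the allocation itself is deterministic.

**Proposition 2.3.** *An agent with an additive valuation is content if and only if she is WEF1 towards everyone. For an arbitrary valuation, suppose that $i$ is content, let $S=A_j\setminus\{o\}$ be as in Definition 2.2, and let $\rho=w_i/w_j$. Then*
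$$v_i(A_i)\ \ge\ \min\{\rho,1\}\,v_i(S)+\max\{\rho-1,0\}\,\big(v_i(A_i\cup S)-v_i(A_i)\big),\tag{2}$$
$$v_i(A_i)\ \ge\ \rho\,\big(v_i(A_i\cup S)-v_i(A_i)\big).\tag{3}$$

*Proof.* If $v_i$ is additive, a trade gains at most $t\,(v_i(S)/w_j-v_i(A_i)/w_i)$ in expectation. This bound is attained for $t=\min\{w_i,w_j\}$, which proves the first claim.

For (2) with $\rho\le1$, take $t=w_i$, and let $B$ be $S$ with probability $\rho$ and empty otherwise. For $\rho>1$, take $t=w_j$, and let $B$ be $S$ with probability $1/\rho$ and $A_i\cup S$ otherwise. For (3), take a small $t>0$, and let $B$ be $A_i\cup S$ with probability $t/w_j$, empty with probability $t/w_i$, and $A_i$ otherwise. In each case, rearrange $\mathbb E[v_i(B)]\le v_i(A_i)$. ∎

Inequality (2) is the WEF1 condition when $w_i\le w_j$, and it implies the EF1 condition when $w_i\ge w_j$. Inequality (3) is the notion WMEF$(1,0)$ of [17].

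## 3 LWEF1 and fPO Allocations

**Theorem 3.1.** *Every instance with tiered valuations and positive real weights admits a complete allocation that is LWEF1 and fPO.*

The plan is as follows. To each fractional allocation we attach a set of roundings, in which any two bundles of the same agent differ in value by at most one good. If the fractional allocation maximizes a weighted sum of values, a single price vector supports all of its roundings. These two facts yield an agent who is content in every rounding. A fixed-point argument then makes all agents content at once.

### 3.1 Roundings

Fix an agent $i$, and omit her index from the data in (1). Call a bundle *independent* if its intersection with each type is independent in the matroid of that type. Let
$$P_i=\{y\in\mathbb R_{\ge0}^O:\ y(S)\le r_T(S)\text{ for all }T\in\mathcal T,\ S\subseteq T\}.$$
This is a product of matroid polytopes, and its integral points are the indicator vectors of independent bundles. Extend each $f_h$ linearly between consecutive integers, and put
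$$\kappa_h(y)=\sum_{T}\min\{y(T),c_{T,h}\},\qquad \bar v_i(y)=\sum_hf_h(\kappa_h(y)).$$
Since each $f_h$ is concave and nondecreasing, $\bar v_i$ is concave. It is also continuous and piecewise linear. If $I$ is a maximal independent subset of $S$, then
$$v_i(S)=v_i(I)=\bar v_i(\mathbf 1_I).\tag{4}$$
We call the functions $y\mapsto y(T)$ and $y\mapsto\kappa_h(y)$ the *counters* of agent $i$.

The polytope of fractional allocations is
$$P=\Big\{x=(x_1,\dots,x_n):\ x_i\in P_i\text{ for all }i,\ \ \sum_i x_{io}\le1\text{ for all }o\Big\}.$$
We identify an integral point $X\in P$ with the corresponding allocation. Its *completion* is obtained by giving all unassigned goods to agent 1.

For $x\in P$, let $R(x)$ be the set of integral points $X\in P$ such that

- (R1) every defining inequality of $P$ that is tight at $x$ is tight at $X$;
- (R2) $\lfloor\varphi(x_i)\rfloor\le\varphi(X_i)\le\lceil\varphi(x_i)\rceil$ for every agent $i$ and every counter $\varphi$ of $i$.

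We use the following facts about *integral generalized polymatroids* [11]. This class of polyhedra contains the independent-set polytope of every matroid and is closed under Cartesian products. It is closed under imposing integer lower and upper bounds on the sum of all coordinates, provided the result is nonempty. Finally, the intersection of two members is an integral polyhedron.

**Lemma 3.2.** *Let $x\in P$.*

*(a) There is a probability distribution on $R(x)$, positive on every member, such that $\mathbb E[X]=x$ and $\mathbb E[v_i(X_i)]=\bar v_i(x_i)$ for all $i$.*

*(b) $R(x)\subseteq R(x')$ for all $x'\in P$ sufficiently close to $x$.*

*Proof.* (a) Let $Q_i$ be the set of $y\in P_i$ that satisfy the bounds of (R2) for agent $i$. Suppose that $y$ satisfies the bounds on all the counters $y(T)$. Since $c_{T,h}$ is an integer, $\min\{y(T),c_{T,h}\}$ equals $y(T)$ if $x_i(T)<c_{T,h}$, and equals $c_{T,h}$ otherwise. Hence
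$$\kappa_h(y)=y(C_h)+b_h,$$
where $b_h$ is an integer constant and $C_h$ is the union of the types $T$ with $x_i(T)<c_{T,h}$. By (T2), $C_1\subseteq\dots\subseteq C_H$.

We can therefore build $Q_i$ in stages. First impose the bounds on $y(T)$ on the matroid polytope of each type $T$. Take the product over the types in $C_1$ and impose the bounds on $y(C_1)$. Multiply by the polytopes of the types in $C_2\setminus C_1$ and impose the bounds on $y(C_2)$. Continue in this way, and finally multiply by the polytopes of the remaining types. Every stage contains the corresponding restriction of $x_i$, so $Q_i$ is an integral generalized polymatroid.

On $Q_i$, each $\kappa_h$ is affine and stays between two consecutive integers. Thus $\bar v_i$ is affine on $Q_i$.

Let $Q$ be the intersection of $\prod_iQ_i$ with the partition matroid polytope $\{z\ge0:\sum_iz_{io}\le1\text{ for all }o\}$. Then $Q$ is an integral polytope. A bound in (R2) is tight at $x$ only if the counter is an integer at $x$, in which case it is tight throughout $Q$. So the smallest face of $Q$ containing $x$ is cut out by (R1), and this face is the convex hull of $R(x)$. As $x$ lies in its relative interior, $x$ is a convex combination of all members of $R(x)$ with positive coefficients. The claim about values follows from affinity and (4).

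(b) If $x'$ is close to $x$, every inequality tight at $x'$ is tight at $x$. A counter that is fractional at $x$ has the same floor and ceiling at $x'$. If a counter has an integer value $a$ at $x$, then it equals $a$ on $R(x)$, and $a$ lies between its floor and ceiling at $x'$. ∎

**Lemma 3.3.** *Let $X,Y\in R(x)$ and $i\in N$. If $v_i(Y_i)>v_i(X_i)$, then $v_i(X_i\cup\{o\})\ge v_i(Y_i)$ for some $o\in Y_i\setminus X_i$.*

*Proof.* Since the $f_h$ are nondecreasing, there is a smallest $h$ with $\kappa_h(Y_i)>\kappa_h(X_i)$. For this $h$, some type $T$ satisfies both $|X_i\cap T|<|Y_i\cap T|$ and $|X_i\cap T|<c_{T,h}$. By matroid augmentation, there is a good $o\in(Y_i\setminus X_i)\cap T$ such that $I=X_i\cup\{o\}$ is independent.

For $h'\ge h$, condition (T2) gives $\kappa_{h'}(I)=\kappa_{h'}(X_i)+1$, which is at least $\kappa_{h'}(Y_i)$ by (R2). For $h'<h$, the choice of $h$ gives $\kappa_{h'}(I)\ge\kappa_{h'}(X_i)\ge\kappa_{h'}(Y_i)$. Hence $v_i(I)\ge v_i(Y_i)$. ∎

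### 3.2 Prices

Let $v_{\max}=\max\{1,\max_iv_i(O)\}$, and let $w_{\min}$ and $w_{\max}$ be the smallest and largest weights. Let $\delta>0$ be a lower bound on all positive differences $v_i(S)-v_i(S')$. Fix $\eta>0$ such that
$$n\,\eta\,v_{\max}\,w_{\max}/w_{\min}<\delta.\tag{5}$$
For $\mu$ in the simplex $\Delta=\{\mu\in\mathbb R^n_{\ge0}:\sum_i\mu_i=1\}$, put
$$\lambda_i=\mu_i+\eta,\qquad\Phi_\mu(x)=\sum_i\lambda_i\bar v_i(x_i).$$
Given prices $p\in\mathbb R_{\ge0}^O$, agent $i$ *demands* a bundle if it maximizes $\lambda_iv_i(S)-p(S)$ over all $S\subseteq O$.

**Lemma 3.4.** *Suppose that $x$ maximizes $\Phi_\mu$ over $P$. There are prices $p\ge0$ such that, for every $X\in R(x)$ with completion $A$, the goods unassigned in $X$ have price zero and each agent $i$ demands both $X_i$ and $A_i$. Moreover, $A$ is fPO.*

*Proof.* Maximizing $\Phi_\mu$ is a linear program. Let $p$ consist of optimal dual multipliers for the constraints $\sum_ix_{io}\le1$. Then $x_i$ maximizes $\lambda_i\bar v_i(y)-p\cdot y$ over $P_i$, and $p_o>0$ only if the constraint for $o$ is tight at $x$. By (R1), the goods unassigned in $X$ have price zero.

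By Lemma 3.2(a), the maximum $\lambda_i\bar v_i(x_i)-p\cdot x_i$ is an average, with positive coefficients, of the numbers $\lambda_iv_i(X_i)-p(X_i)$ for $X\in R(x)$. Each of them therefore equals the maximum. By (4) and $p\ge0$, no bundle does better than its maximal independent subsets, so $X_i$ is demanded. The bundle $A_i$ has the same price and at least the same value, so it is demanded too.

Finally, every allocation $A'$ satisfies
$$\sum_i\lambda_i\big(v_i(A_i')-v_i(A_i)\big)\le\sum_i\big(p(A_i')-p(A_i)\big)\le0,$$
since $A$ is complete. All $\lambda_i$ are positive, so no lottery dominates $A$. ∎

For each agent $i$, define
$$K_i=\{x\in P:\ i\text{ is content in the completion of every }X\in R(x)\}.$$
By Lemma 3.2(b), $K_i$ is closed.

**Lemma 3.5.** *If $x$ maximizes $\Phi_\mu$ over $P$, then $x\in K_i$ for some $i$ with $\mu_i>0$.*

*Proof.* Take the prices from Lemma 3.4. Write $p^-(S)=p(S)-\max_{o\in S}p_o$, with $p^-(\emptyset)=0$. Let
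$$\ell=\max_{X\in R(x)}\ \max_{j\in N}\ \frac{p^-(X_j)}{w_j},$$
and suppose that the maximum is attained by the rounding $Y$ and the agent $k$.

We first show that
$$p(X_k)\ge\ell w_k\qquad\text{for every }X\in R(x).\tag{6}$$
Since $k$ demands $Y_k$, any bundle that she values at least as much costs at least $p(Y_k)$. By Lemma 3.3, this applies either to $X_k$ or to $X_k\cup\{o\}$ for some $o\in Y_k$. In both cases, $p(X_k)\ge p^-(Y_k)=\ell w_k$.

Now let $A$ be the completion of any $X\in R(x)$, and let $j$ be any agent with $A_j\neq\emptyset$. Obtain $S$ from $A_j$ by removing a most expensive good. Completion adds only goods of price zero, so $p(S)=p^-(X_j)\le\ell w_j$.

*Case I: $\mu_k>0$.* Let $j\ne k$, and let $B$ be a trade of $k$ for $S$ with parameter $t$. By (6),
$$\mathbb E[p(B)]\le p(A_k)-\frac t{w_k}p(A_k)+\frac t{w_j}p(S)\le p(A_k)-t\ell+t\ell=p(A_k).$$
Since $k$ demands $A_k$, it follows that $\mathbb E[v_k(B)]\le v_k(A_k)$. Thus $x\in K_k$.

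*Case II: $\mu_k=0$.* Now $\lambda_k=\eta$. Comparing $Y_k$ with the empty bundle gives $\ell w_k\le p(Y_k)\le\eta v_{\max}$. Fix an agent $i$ with $\mu_i\ge1/n$, and let $j\neq i$. Since $i$ demands $A_i$,
$$v_i(A_i\cup S)-v_i(A_i)\le\frac{p(S)}{\lambda_i}\le n\ell w_j\le\frac{n\eta v_{\max}w_{\max}}{w_{\min}}<\delta .$$
Hence $v_i(A_i\cup S)=v_i(A_i)$. By monotonicity, no trade for $S$ benefits $i$. Thus $x\in K_i$. ∎

### 3.3 Putting Things Together

*Proof of Theorem 3.1.* Applying Lemma 3.5 at the vertices of $\Delta$ shows that each $K_i$ is nonempty. Let $d_i(x)$ be the Euclidean distance from $x$ to $K_i$, and let $d=(d_1,\dots,d_n)$. Consider the correspondence on $\Delta\times P$ given by
$$(\mu,x)\ \longmapsto\ \Big\{\frac{\mu+d(x)}{1+\sum_jd_j(x)}\Big\}\times\operatorname*{arg\,max}_{z\in P}\Phi_\mu(z).$$
The function $d$ is continuous, and $\Phi_\mu(z)$ is jointly continuous and concave in $z$. The correspondence therefore has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $(\mu,x)$.

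At this point, $x$ maximizes $\Phi_\mu$, and
$$d_i(x)=\mu_i\sum_jd_j(x)\qquad\text{for all }i.$$
Lemma 3.5 gives an agent with $\mu_i>0$ and $d_i(x)=0$, so $\sum_jd_j(x)=0$. Since the sets $K_j$ are closed, $x$ belongs to all of them.

By Lemma 3.2(a), $R(x)$ is nonempty. The completion of any of its members is LWEF1 by the definition of the sets $K_j$, and it is fPO by Lemma 3.4. ∎

## 4 A Constant Number of Agents

In this section, a valuation is given by its types, the numbers $c_{T,h}$, the values $f_h(0),\dots,f_h(m)$, and rank oracles for its matroids.

**Theorem 4.1.** *Let $n$ be constant, let the valuations be tiered, and let all weights and all values $f_h(k)$ be integers. A randomized algorithm that never errs computes a complete LWEF1 and fPO allocation in expected time polynomial in the input size, $v_{\max}$, and $w_{\max}$.*

There are few utility vectors, but each may be realized by exponentially many allocations. We use random tie-breaking to single out one allocation for each vector, and show that a fair allocation survives.

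*Proof.* We may take $\delta=1$ and $\eta=1/(2nv_{\max}w_{\max})$ in (5). Put
$$U=(v_{\max}+1)^n,\qquad\gamma=\frac{\eta}{(n+1)!\,v_{\max}^{n+1}},\qquad\varepsilon=\frac{\gamma}{2nm^2U+1}.$$
By Lemma 3.2(a), the maximum over $P$ of $\Phi_\mu$ plus any linear function is attained at an integral point. The same holds after fixing some coordinates to $0$ or $1$, if the resulting set is nonempty. Such maxima can be computed in polynomial time by the ellipsoid method, since matroid polytopes admit polynomial-time separation given rank oracles [12].

*Nearly optimal points.* Let $\mathcal X$ be a nonempty set of integral points, each less than $\gamma$ below the maximum of $\Phi_\mu$. We claim that they all maximize $\Phi_{\mu'}$ for a common $\mu'\in\Delta$ whose support lies in that of $\mu$.

To see this, minimize $e$ over such $\mu'$, subject to $\Phi_{\mu'}(Y)-\Phi_{\mu'}(X)\le e$ for all $X\in\mathcal X$ and all integral $Y\in P$. This linear program has $n+1$ variables and integer coefficients of absolute value at most $v_{\max}$. Its right-hand sides are integer multiples of $\eta$. The optimum lies in $[0,\gamma)$ and is attained at a vertex. By Cramer's rule it is either zero or at least $\gamma$, so it is zero.

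*Tie-breaking.* Draw each $\xi_{io}$ independently and uniformly from $[2nmU]$, and let $\Psi_\mu(x)=\Phi_\mu(x)+\varepsilon\,\xi\cdot x$. Call an integral point a *candidate for $\mu$* if it is within $\varepsilon/2$ of the maximum of $\Psi_\mu$. Since $0\le\xi\cdot x\le2nm^2U$ on $P$, a candidate is less than $\gamma$ below the maximum of $\Phi_\mu$. By the claim and Lemma 3.4, its completion is fPO.

Suppose that $x$ maximizes $\Psi_\mu$. By Lemma 3.2(a), so do all members of $R(x)$. By the claim, they all maximize some $\Phi_{\mu'}$ with the support of $\mu'$ inside that of $\mu$, and hence so does $x$. Lemma 3.5 now gives $x\in K_i$ for some $i$ with $\mu_i>0$.

The fixed-point argument of Section 3.3 therefore applies with $\Psi$ in place of $\Phi$. It yields a vector $\mu^*$ and an integral maximizer $X^*$ of $\Psi_{\mu^*}$ whose completion is LWEF1.

Let $L=\lceil2nv_{\max}/\varepsilon\rceil$, and consider the grid of points of $\Delta$ whose coordinates are multiples of $1/L$. Some grid point $\mu$ has $\|\mu-\mu^*\|_\infty\le1/L$. Passing from $\mu^*$ to $\mu$ changes the objective difference between any two allocations by at most $nv_{\max}/L\le\varepsilon/2$. Thus $X^*$ is a candidate for $\mu$.

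*Listing the candidates.* Since $\xi$ is integral, a candidate maximizes $\xi\cdot X$ among the integral points with its utility vector. The isolation lemma [18] states that, under independent uniform weights from $[M]$ on $s$ elements, a nonempty family of subsets has a unique heaviest member with probability at least $1-s/M$. There are at most $U$ utility vectors. By a union bound, with probability at least $1/2$, every $\mu$ has at most $U$ candidates.

For each grid point, we list its candidates by branching on the $nm$ coordinates. We discard a branch if it is infeasible or its maximum is more than $\varepsilon/2$ below the overall maximum. Every surviving branch contains a candidate, so the time per candidate is polynomial. If some list exceeds $U$, we draw a new $\xi$ and restart. The expected number of draws is at most two.

*Testing fairness.* For $S\subseteq A_j$, the best expected value of a trade of $i$ for $S$ equals
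$$\max\Big\{\bar v_i(y):\ y\in P_i,\ \ 0\le t\le w_i,\ \ y\le\Big(1-\frac t{w_i}\Big)\mathbf 1_{A_i}+\frac t{w_j}\mathbf 1_S\Big\}.$$
For one direction, replace each outcome of a trade by a maximal independent subset, and apply (4) and concavity. For the other, apply Lemma 3.2(a) to the point that gives $y$ to agent $i$ and nothing to anyone else.

LWEF1 can thus be tested by solving polynomially many linear programs. We return the completion of any listed candidate that passes the test; $X^*$ is one. For constant $n$, both $U$ and the size of the grid are within the stated bound. ∎

## 5 WEF1 and fPO Allocations with Capacities

We now return to additive valuations, and give each agent $i$ a positive integer *capacity* $k_i$. An allocation is *feasible* if $|A_i|\le k_i$ for all $i$. A feasible allocation is *constrained fPO* if no lottery over feasible allocations dominates it. Constrained PO is defined analogously.

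**Theorem 5.1.** *For additive valuations, positive real weights, and arbitrary capacities, there is a feasible, constrained fPO allocation $A$ that assigns $\min\{m,\sum_ik_i\}$ goods and has the following property. For all $i\ne j$ with $A_j\neq\emptyset$, there is a good $o\in A_j$ such that*
$$\frac{v_i(A_i)}{w_i}\ge\frac{v_i(S)}{w_j}\qquad\text{for every }S\subseteq A_j\setminus\{o\}\text{ with }\frac{|S|}{w_j}\le\frac{k_i}{w_i}.$$

*Proof.* If there are fewer than $\sum_ik_i$ goods, add worthless dummy goods until there are exactly that many. For $\varepsilon>0$, let $u_i$ be the $k_i$-demand valuation with item values $v_i(o)+\varepsilon$. Let $A'$ be the allocation given by Theorem 3.1 for these valuations.

Every agent $i$ has at least $k_i$ goods in $A'$. Otherwise, some agent would exceed her capacity, and passing her worst good to $i$ would be a Pareto improvement. Let $A_i$ consist of the $k_i$ best goods in $A_i'$, so that $u_i(A_i')=v_i(A_i)+\varepsilon k_i$.

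Suppose that a lottery over feasible allocations dominates $A$ under the $v_i$. In each outcome, use unassigned goods to fill all bundles to capacity. The resulting lottery dominates $A'$ under the $u_i$, a contradiction. So $A$ is constrained fPO.

Fix $i\neq j$, and let $o\in A_j'$ be the good provided by LWEF1. Take $S\subseteq A_j\setminus\{o\}$ with $|S|/w_j\le k_i/w_i$, and let $t=\min\{w_i,w_j\}$. The vector
$$y=\Big(1-\frac t{w_i}\Big)\mathbf 1_{A_i}+\frac t{w_j}\mathbf 1_S$$
has entries in $[0,1]$ that sum to at most $k_i$. It is therefore the vector of inclusion probabilities of a random bundle of size at most $k_i$. This random bundle is a trade of $i$ for $A_j'\setminus\{o\}$, and $u_i$ is additive on bundles of this size. Hence
$$\frac{v_i(A_i)+\varepsilon k_i}{w_i}\ge\frac{v_i(S)+\varepsilon|S|}{w_j}.$$

There are finitely many choices of $A$ and of the goods $o$, so one choice recurs along a sequence $\varepsilon\to0$. This choice satisfies the required inequalities. Finally, delete the dummy goods. If $o$ is not in the remaining bundle $A_j$, any good of $A_j$ can replace it. ∎

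For equal weights, the fairness property in Theorem 5.1 is feasible EF1 in the sense of Dror et al. [10]. When the capacities are in line with the weights, the restriction on $|S|$ disappears.

**Corollary 5.2.** *Suppose that*
$$\frac{k_j-1}{w_j}\le\frac{k_i}{w_i}\qquad\text{for all }i,j\in N.\tag{7}$$
*Then every profile of additive valuations admits a feasible allocation that is WEF1 and constrained fPO. Conversely, if $m=\sum_ik_i$ and (7) fails, then some additive profile admits no feasible allocation that is WEF1 and constrained PO.*

*Proof.* Under (7), we may take $S=A_j\setminus\{o\}$ in Theorem 5.1. For the converse, let every agent value every good at $1$. Constrained PO forces $|A_i|=k_i$ for all $i$, and WEF1 is then equivalent to (7). ∎

Condition (7) holds whenever $k_i=\lceil\beta w_i\rceil$ for a common $\beta>0$. A large $\beta$ gives back the existence theorem of [7]. Equal weights and $k_i=m/n$ give the balanced result of [9] in the case where $n$ divides $m$.

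## 6 Discussion and Future Work

We have extended the compatibility of weighted envy-freeness and Pareto optimality from additive to tiered valuations. We close with some limits on further extensions.

First, for $w_i>w_j$, the coefficient $1$ on $v_i(S)$ in (2) cannot be raised if additive agents are to keep their WEF1 guarantee. This follows from the unit-demand example of [7]. Let $v_1(S)=\min\{|S|,1\}$, $v_2(S)=|S|$, and $m>2+w_1/w_2$. For any $a>1$, requiring $v_1(A_1)\ge a\,v_1(A_2\setminus\{o\})$ forces $|A_2|\le1$. In a complete allocation, agent 2 is then not WEF1 towards agent 1.

Second, both conditions in Definition 2.1 are needed.

**Proposition 6.1.** *If either (T1) or (T2) is omitted, there is an instance with two agents of equal weight and four goods in which no allocation is both EF1 and fPO.*

*Proof.* Without (T1), let $v_1(S)=|S|$, and let $v_2(S)$ be $1$ if $|S|\ge3$ and $0$ otherwise. The PO allocations have bundle sizes $(4,0)$ or $(1,3)$. Agent 2 is not EF1 in the first case, and agent 1 is not EF1 in the second.

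Without (T2), let the goods be $o_0,\dots,o_3$, and give both agents the valuation
$$v(S)=2|S|+\sum_{s=1}^3\min\{1,|S\cap\{o_0,o_s\}|\}.$$
This has the form (1) with singleton types and concave $f_h$. It is strictly increasing, so PO allocations are complete. A single good is worth at most $5$ and any two goods are worth at least $6$, so EF1 forces two goods per agent. The two utilities are then $7$ and $6$. Assigning the bundles $\{o_0\}$ and $\{o_1,o_2,o_3\}$ by a fair coin gives each agent expected value $(5+9)/2=7$, so the allocation is not fPO. ∎

Several questions remain. We do not know for which tiered valuations a pseudo-polynomial algorithm exists when the number of agents is part of the input. It would also be useful to make Theorem 4.1 deterministic or fully polynomial. Finally, our argument relies on supporting prices, so valuation classes that lack them, such as budget-additive valuations, will require a different approach.
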